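\documentclass[a4paper,fleqn]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmax}{\operatorname*{arg\,max}}

\title{Sharp Dependence on the Margin and the Safeguard in the Coordinate Proximal
Predictor--Corrector Method for Monotone Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the coordinate proximal predictor--corrector (CPPC) method of Wang and Xia for
the absolute value equation $Ax-|x|=b$ with monotonicity margin $m\geq0$. Its predictor
steps are $\rho/\max\{a_{ii}-1,\epsilon\}$, where $\epsilon>0$ is a safeguard. Fix $\rho$,
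the dimension and a bound $L\geq2$ on $\|A-I\|$, and let $\ell=\max\{m,\epsilon\}$ be small.
In every dimension above a threshold depending only on $\rho$, we prove that the worst-case
best-iterate residual after $K$ iterations, relative to the initial distance, has order
$e^{-\Theta(m\ell^2K)}(1+\ell^3K)^{-1/2}$. When the safeguard is inactive, the worst-case
number of iterations per digit is $\Theta(m^{-3})$, already in dimension three; the previous
upper bound was $O(m^{-6})$. Weighting the greedy rule by the predictor steps lowers this
count to $O(m^{-2})$, and no step-dependent weighting gives a better order. Capping the steps
by $\epsilon=1$ lowers it to $O(m^{-1})$.
\end{abstract}

\noindent\textbf{Keywords:} absolute value equation; monotone equation;
predictor--corrector method; greedy coordinate selection; lower complexity bound

\noindent\textbf{MSC:} 65H10, 65K05, 90C60

\section{Introduction}

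Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE) asks for a zero of
\begin{equation}\label{eq:ave}
  \Phi(x):=Ax-|x|-b .
\end{equation}
Its solvability and its connection with linear complementarity are studied in
\cite{MM}. Wang and Xia \cite{WX} showed that $\Phi$ is monotone exactly when
$\sym(A)\succeq I$, and introduced the coordinate proximal predictor--corrector (CPPC)
method for that case. The method has two main antecedents. Its corrector is the hyperplane
projection of Solodov and Svaiter \cite{SS}, and its one-coordinate greedy predictor comes
from the mini-extragradient method of Liu and Xia \cite{LX}. Sharp iteration counts for a
different greedy AVE method, which flips one sign at a time, are given in \cite{CX}.

This paper examines the feature that separates CPPC from mini-extragradient. CPPC handles
the absolute value by a proximal map, which allows the predictor steps
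\[
  \gamma_i=\rho/\max\{a_{ii}-1,\epsilon\}
\]
in place of $\rho/(a_{ii}+1)$. If $\sym(A)\succeq(1+m)I$, these steps can be as long as
$\rho/\ell$, where $\ell=\max\{m,\epsilon\}$. Long steps do not weaken the
mini-extragradient bound \cite[Theorem~3.7]{LX}, yet they weaken both rate bounds for CPPC
\cite[Theorems~4.4 and~4.5]{WX}. We ask how much of this loss belongs to the method.

We answer the question for fixed $n$, $\rho$ and a fixed bound $L\geq2$ on $\|A-I\|$.
The following orders hold for small $\ell$. Iterations per digit refer to the distance to the
solution at high accuracy.
\begin{center}
\begin{tabular}{lccc}
\toprule
Worst-case quantity & Bound from \cite{WX} & Exact order & Attained for\\
\midrule
Iterations per digit, $m>0$ & $m^{-2}\ell^{-4}$ & $m^{-1}\ell^{-2}$ & $n\geq n_0(\rho)$\\
Iterations per digit, $\epsilon\leq m$ & $m^{-6}$ & $m^{-3}$ & $n\geq3$\\
Best residual, $m=0$, $K\geq\epsilon^{-3}$ & $\epsilon^{-2}K^{-1/2}$
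   & $\epsilon^{-3/2}K^{-1/2}$ & $n\geq n_0(\rho)$\\
\bottomrule
\end{tabular}
\end{center}
The second row concerns the steps $\rho/(a_{ii}-1)$ used in the experiments of \cite{WX}.
On our three-dimensional instance they cost $\Theta(m^{-3})$ iterations per digit, while
$\epsilon=1$ costs $O(1)$. We also address coordinate selection, which \cite{WX} leaves for
future work. Among greedy rules that weight the proximal residual by the step, the best
worst-case count is $\Theta(m^{-1}\ell^{-1})$ for $n\geq3$.

Two ingredients are borrowed. Retaining the strong monotonicity term in the distance
estimate is standard for extragradient methods; see \cite{Tseng} and, for the hyperplane
corrector, \cite[Theorem~3.4]{YCGL}. Our weighted rule is a proximal form of the
Gauss--Southwell--Lipschitz rule of Nutini et al.\ \cite{Nutini}, who also showed that some
greedy proximal rules can make poor progress in minimization. Greedy selection by the amount
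of separation appears as a heuristic for projective splitting in \cite{JE}. The new
ingredients are the hard instances and the potential function behind the exponent $3/2$.

Section~\ref{sec:method} recalls the method, and Section~\ref{sec:upper} proves the upper
bounds. Section~\ref{sec:lower} constructs the matching instances.
Section~\ref{sec:rules} treats weighted selection.

\section{Proximal residual and the CPPC iteration}\label{sec:method}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for a coordinate vector,
$\sym(A)=(A+A^\top)/2$, $M=A-I$, and $S$ for the zero set of $\Phi$. Throughout,
\begin{equation}\label{eq:class}
  \sym(M)\succeq mI,\qquad \|M\|\leq L,\qquad S\neq\varnothing,
\end{equation}
where $0\leq m\leq1\leq L$. The parameters satisfy $0<\rho<1$ and $0<\epsilon\leq1$, and
$\ell:=\max\{m,\epsilon\}$. Then $\Phi$ is Lipschitz with constant $\Lambda:=L+2$, and
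$\langle\Phi(x)-\Phi(y),x-y\rangle\geq m\|x-y\|^2$. Unless stated otherwise, $c$ and $C$
denote positive constants depending only on $n$, $L$ and $\rho$, which may change from line
to line.

\subsection{The iteration}

The definitions here are those of \cite{WX}. Put $F(x)=Mx-b$ and $g(t)=\min\{t,0\}^2$, so
that $\Phi_i(x)=F_i(x)+g'(x_i)$. The steps $\gamma_i=\rho/\max\{M_{ii},\epsilon\}$ lie in
$[\rho/L,\rho/\ell]$. Let
\[
  p_i=\prox_{\gamma_ig}\bigl(x_i-\gamma_iF_i(x)\bigr),\qquad R_i(x)=(x_i-p_i)/\gamma_i .
\]
The map $\prox_{\gamma g}$ fixes nonnegative numbers and divides negative ones by
$1+2\gamma$. Its optimality condition is $R_i(x)=F_i(x)+g'(p_i)$. Hence
\begin{equation}\label{eq:PhiR}
  \Phi_i(x)=R_i(x)+g'(x_i)-g'(p_i),\qquad |\Phi_i(x)|\leq(1+2\gamma_i)|R_i(x)| .
\end{equation}
One iteration takes $x=x^k$ to $x^+=x^{k+1}$. It selects
\begin{equation}\label{eq:greedy}
  i\in\argmax_j|R_j(x)|,
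\end{equation}
with arbitrary tie-breaking, and computes
\begin{equation}\label{eq:step}
  d=\gamma_iR_i(x)e_i,\quad y=x-d,\quad v=\Phi(y),\quad
  \lambda=\frac{\langle v,d\rangle}{\|v\|^2},\quad x^+=x-\lambda v .
\end{equation}
If $R(x)=0$, then $x\in S$ and the sequence is continued constantly. For a nonterminal
iteration we abbreviate
\[
  r=|R_i(x)|,\qquad t=\|d\|=\gamma_ir,\qquad s=\|x^+-x\|,\qquad \phi=\|\Phi(x)\| .
\]

\subsection{One-step estimates}

The first lemma does not use the selection rule. Its first two displays are essentially
\cite[Lemmas~4.1 and~4.2]{WX}.

\begin{lemma}\label{lem:basic}
For every index $i$ with $R_i(x)\neq0$ and every $x^*\in S$, the step \eqref{eq:step}
satisfies $s\leq t$ and
\begin{align}
  &\langle v,d\rangle=(1-\gamma_iM_{ii})rt\in[(1-\rho)rt,\,rt],\label{eq:align}\\
  &\|x^+-x^*\|^2\leq\|x-x^*\|^2-s^2,\label{eq:fejer}\\
  &\|x^+-x^*\|^2\leq\bigl(1-\tfrac12(1-\rho)m\lambda\bigr)\|x-x^*\|^2.\label{eq:strong}
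\end{align}
\end{lemma}

\begin{proof}
Since $y_i=p_i$, we have $v_i=R_i(x)-M_{ii}d_i$, which gives \eqref{eq:align}.
Also $s=\langle v,d\rangle/\|v\|\leq t$. Expanding the square yields
\[
  \|x^+-x^*\|^2=\|x-x^*\|^2-\lambda\bigl(\langle v,d\rangle+2\langle v,y-x^*\rangle\bigr).
\]
Here $\lambda\langle v,d\rangle=s^2$ and $\langle v,y-x^*\rangle\geq m\|y-x^*\|^2$, so
\eqref{eq:fejer} holds. Since $1/\gamma_i\geq m$, the bracket is at least
$(1-\rho)m(t^2+\|y-x^*\|^2)\geq\frac12(1-\rho)m\|x-x^*\|^2$.
\end{proof}

\begin{lemma}\label{lem:greedy}
Let $C_0=3\sqrt n+\Lambda$. Under the rule \eqref{eq:greedy},
\[
  \phi\leq\frac{3\sqrt n\,r}{\ell},\qquad
  s\geq\frac{(1-\rho)\ell t}{C_0},\qquad
  \lambda\geq\frac{\rho(1-\rho)\ell^2}{LC_0^2}.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:PhiR}. It gives
$\|v\|\leq\phi+\Lambda t\leq C_0r/\ell$. Now use \eqref{eq:align} and $t\geq\rho r/L$.
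\end{proof}

\section{Improved rate analysis}\label{sec:upper}

\subsection{Best-iterate rate}

Lemma~\ref{lem:greedy} gives $s\geq c\ell^2\phi$, so \eqref{eq:fejer} alone bounds the sum of
squared residuals by a multiple of $\ell^{-4}$. To gain a factor $\ell$, we use the fact that
$|R_j|$ underestimates $|\Phi_j|$ only when $x_j$ or $p_j$ is negative. Define
\[
  W(x):=\Psi(x,\|\Phi(x)\|),\qquad
  \Psi(x,\phi):=\phi^2+\sum_{j:\,x_j>0}\frac{\phi^2x_j}{\phi+x_j}.
\]
The first term will account for negative coordinates, and the sum for positive coordinates
that are moving toward zero. The function $\Psi$ is continuous, and
$0\leq\Psi\leq(n+1)\phi^2$. For $\phi>0$,
\begin{equation}\label{eq:partials}
  2\phi\leq\partial_\phi\Psi\leq2(n+1)\phi,\qquad
  \partial_{x_j}\Psi=\begin{cases}\phi^3/(\phi+x_j)^2\leq\phi,&x_j>0,\\0,&x_j<0.\end{cases}
\end{equation}

\begin{lemma}[Potential decrease]\label{lem:potential}
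Every nonterminal CPPC iteration satisfies
$W(x^+)\leq W(x)-c\ell^2\phi^2+Cts$.
\end{lemma}

\begin{proof}
For $0\leq\tau\leq\lambda$, put $x(\tau)=x-\tau v$ and $\phi_\tau=\|\Phi(x(\tau))\|$.
Because $s\leq t$,
\begin{equation}\label{eq:segment}
  \|x(\tau)-x\|\leq t,\quad |\phi_\tau-\phi|\leq\Lambda t,\quad
  \|v-\Phi(x)\|\leq\Lambda t,\quad \|v-\Phi(x(\tau))\|\leq2\Lambda t .
\end{equation}
Let $C_1=L/\rho+2+\Lambda$.

Suppose first that $\phi\leq4\sqrt n\,C_1t$. Then \eqref{eq:partials} and \eqref{eq:segment}
give $W(x^+)-W(x)\leq Cts$. Lemma~\ref{lem:greedy} gives
$ts\geq c\ell t^2\geq c\ell^2\phi^2$, and the claim follows after enlarging $C$.

Suppose now that $C_1t<\phi/(4\sqrt n)$. Then $\phi_\tau$ and $\|v\|$ lie in
$[\phi/2,2\phi]$. Let $P_\tau$ be the coordinate projector onto $\{j:x_j(\tau)<0\}$.
Except at finitely many $\tau$, the derivative of $\Phi(x(\tau))$ is $-(M+2P_\tau)v$.
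Since $\langle v,Mv\rangle\geq0$,
\[
  \phi_\tau\frac{d\phi_\tau}{d\tau}=-\langle\Phi(x(\tau)),(M+2P_\tau)v\rangle
  \leq-2\|P_\tau v\|^2+Ct\phi .
\]
If $x_j(\tau)>0$, then $x_j\geq-t$. As $g'\leq0$, \eqref{eq:PhiR} then gives
$\Phi_j(x)\geq-r-2t$, and hence $v_j\geq-C_1t$. With \eqref{eq:partials}, we obtain
\begin{equation}\label{eq:Wdot}
  \frac{d}{d\tau}W(x(\tau))\leq-4\|P_\tau v\|^2
  -\sum_{j:\,x_j(\tau)>0}\frac{\phi_\tau^3\max\{v_j,0\}}{(\phi_\tau+x_j(\tau))^2}+Ct\phi .
\end{equation}

Choose $j$ with $|\Phi_j(x)|\geq\phi/\sqrt n$. Then $|\Phi_j(x)|>r$ and
$|v_j|\geq\phi/(2\sqrt n)>C_1t$. In particular, $x_j(\tau)$ vanishes for at most one $\tau$.
Recall that $\phi\leq Cr/\ell$.
If $x_j(\tau)<0$, then $\|P_\tau v\|^2\geq c\phi^2\geq c\ell^2\phi^4/r^2$.
If $x_j(\tau)>0$, then $v_j>0$ and $x_j\geq x_j(\tau)>0$. Since $\Phi_j(x)\neq R_j(x)$,
\eqref{eq:PhiR} forces $p_j<0$, so $x_j<\gamma_jR_j(x)\leq r/\ell$. The $j$th summand in
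\eqref{eq:Wdot} is therefore at least $c\ell^2\phi^4/r^2$. Integrating gives
\[
  W(x^+)-W(x)\leq-c\lambda\ell^2\phi^4/r^2+C\lambda t\phi .
\]
Finally, $\lambda\geq cr^2/\phi^2$ by \eqref{eq:align}, and $\lambda\phi\leq2s$.
\end{proof}

\begin{theorem}[Residual bound]\label{thm:sum}
Under \eqref{eq:class}, the CPPC iterates satisfy, for every $x^*\in S$,
\[
  \sum_{k=0}^\infty\|\Phi(x^k)\|^2\leq C\ell^{-3}\|x^0-x^*\|^2 .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:greedy} gives $ts\leq Cs^2/\ell$, and by \eqref{eq:fejer} the quantities $s^2$
sum to at most $\|x^0-x^*\|^2$. Sum Lemma~\ref{lem:potential} over the iterations, and use
$W\geq0$ and $W(x^0)\leq(n+1)\Lambda^2\|x^0-x^*\|^2$.
\end{proof}

\subsection{Linear rate with a positive margin}

\begin{theorem}[Contraction factor]\label{thm:linear}
Under \eqref{eq:class}, the CPPC iterates satisfy, for every $x^*\in S$,
\[
  \|x^{k+1}-x^*\|^2\leq
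  \left(1-\frac{\rho(1-\rho)^2\,m\ell^2}{2L(3\sqrt n+L+2)^2}\right)\|x^k-x^*\|^2 .
\]
\end{theorem}

\begin{proof}
Insert the last bound of Lemma~\ref{lem:greedy} into \eqref{eq:strong}.
\end{proof}

Thus $O(m^{-3})$ iterations per digit suffice when $\epsilon\leq m$, and $O(m^{-1})$ suffice
when $\epsilon=1$. The latter case includes every matrix with all $a_{ii}\geq2$, since
$\epsilon$ then has no effect on the steps. The test matrices of \cite{WX} are of this kind,
so the lower bounds below do not conflict with those experiments.

\section{Worst-case instances}\label{sec:lower}

In this section and in the proof of Theorem~\ref{thm:rules}(ii), the constants $c$, $C$ and
those in $O(\cdot)$ depend only on $\rho$.

\subsection{Construction}

We first confine the iteration to one orthant.

\begin{lemma}\label{lem:affine}
Let $\sym(M)\succeq mI$ and $\|M\|\leq L$. Let $\xi^0\in\R^n$, and let $P$ be the coordinate
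projector onto an index set $\mathcal N$. There are $b$ and $x^*\in S$ such that every run of
\eqref{eq:step} from $x^0=x^*+\xi^0$ satisfies, with $\xi=x-x^*$,
\[
  \Phi(x)=(M+2P)\xi,\qquad v=(M+2P)(\xi-d),\qquad
  R_i(x)=\begin{cases}\Phi_i(x),&i\notin\mathcal N,\\
  \Phi_i(x)/(1+2\gamma_i),&i\in\mathcal N.\end{cases}
\]
The same $b$ and $x^*$ work for every larger safeguard.
\end{lemma}

\begin{proof}
Take $T>(1+L/\ell)\|\xi^0\|$. Set $x_i^*=-T$ on $\mathcal N$ and $x_i^*=T$ elsewhere, and let
$b=Ax^*-|x^*|$. The number $x_i^*-\gamma_iF_i(x^*)=x_i^*+\gamma_ig'(x_i^*)$ has the sign of
$x_i^*$ and modulus at least $T$. By \eqref{eq:fejer}, $\|\xi\|\leq\|\xi^0\|$ along the run.
Hence $x_i$, $x_i-\gamma_iF_i(x)$ and $p_i$ all have the sign of $x_i^*$. The formulas follow
from \eqref{eq:PhiR}.
\end{proof}

Let $\kappa$ and the integer $q$ be sufficiently large in terms of $\rho$. The constants in
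$O(\cdot)$ are chosen before, and independently of, $\kappa$ and $q$. Assume that
\[
  0<m\leq\ell\leq\bar\ell:=\kappa^{-2},\qquad\text{and put}\qquad\mu:=\kappa\ell\leq1/\kappa .
\]
We analyze two models together. Numerical subscripts on $\xi$, $\Phi$, $d$ and $v$ now denote
blocks, and $j$ indexes the components of a block.

\paragraph{Large model.}
Let $\xi=(\xi_1,\xi_2,\xi_3,\xi_4)\in(\R^2)^4$, let $J$ be the quarter turn of the plane, and set
\begin{gather*}
  a=\xi_1-\xi_4,\qquad z=\xi_1+\xi_4,\qquad N=\tfrac m2I+\sqrt{m\ell}\,J,\qquad
  \ell'=\ell-\tfrac m2,\\
  \beta=Nz,\qquad \pi=\ell'a+\xi_2-\mu\xi_3 .
\end{gather*}
Define
\begin{equation}\label{eq:model}
  M\xi=(\beta+\pi,\;m\xi_2-a,\;\xi_3+\mu a,\;\beta-\pi).
\end{equation}
The matrix $N$ is a multiple of a rotation, and $m\ell\leq\|N\|^2\leq2m\ell$. Moreover,
\[
  \langle\xi,M\xi\rangle=\tfrac m2\|z\|^2+\ell'\|a\|^2+m\|\xi_2\|^2+\|\xi_3\|^2\geq m\|\xi\|^2 .
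\]
For $n\geq n_0:=6+2q$, embed $(\R^2)^4$ isometrically in $\R^n$ by storing $\xi_4$ as $q$
copies of $\xi_4/\sqrt q$ and padding with zeros. Let $M=mI$ on the orthogonal complement.
The error $\xi$ stays in the embedded subspace as long as the selected coordinate belongs to
one of the first three blocks.

\paragraph{Small model.}
Take scalar blocks, delete the fourth, and use \eqref{eq:model} with $a=\xi_1$, $N=0$,
$\beta=0$ and $\ell'=\ell$. That is,
\begin{equation}\label{eq:small}
  A=I+\begin{pmatrix}\ell&1&-\kappa\ell\\-1&m&0\\\kappa\ell&0&1\end{pmatrix}.
\end{equation}
For $n>3$, pad in the same way.

\medskip
In both models $\sym(M)\succeq mI$ and $\|M\|\leq\sqrt2+O(\mu)\leq2$. The diagonal entries of
$M$ in blocks 1, 2, 3 are $\ell$, $m$, $1$, so the steps there are $\rho/\ell$, $\rho/\ell$,
$\rho$. We apply Lemma~\ref{lem:affine} with $\mathcal N$ equal to block~2.

The idea is as follows. Block~2 carries almost all of the residual, but the proximal map
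divides it by $1+2\rho/\ell$, and it is never selected. Most iterations select block~3 and
have $\lambda$ of order $\ell^2$. They move block~2 in the right direction, which also raises
the residual of block~1. When block~1 is selected, its long predictor overshoots, and the
corrector moves block~2 back. In the large model, the slowly rotating vector $z$ keeps this
cycle going when $m$ is much smaller than $\ell$.

\subsection{An invariant family of states}

Let $\sigma=\|\beta\|$ in the large model and $\sigma=\mu|a|$ in the small one. When
$\sigma>0$, define
\[
  f=\Phi_1/\sigma,\qquad u=\mu a/\sigma,\qquad h=(\Phi_3+\mu\xi_2)/\sigma,\qquad w=\beta/\sigma .
\]
The iteration for $\xi$ commutes with positive scaling, and $\lambda$ is scale invariant. We
may therefore take $\sigma=1$ when examining one step. Then \eqref{eq:model} gives
\begin{equation}\label{eq:inverse}
  (1+\mu^2)\xi_2=f-\beta-\ell'a+\mu(h-u),\qquad \xi_3=h-u-\mu\xi_2 .
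\end{equation}
Thus $f$ and $h$ can be prescribed freely. We choose $\xi^0$ so that $\sigma=1$ and
$f=u=h=e_1$, and also $w=e_1$ in the large model.

Put $B=4/(1-\rho)$, $\delta=1/(400B)$ and $U=16/(\rho(1-\rho))$. Call a state
\emph{admissible} if $\sigma>0$ and
\begin{enumerate}
\item[(A1)] $\|u\|\geq10\delta$ and $\|u\|_\infty\leq U$;
\item[(A2)] each $h_j$ is within distance $\delta$ of the segment joining $u_j$ and
$u_j/(1-\rho)$;
\item[(A3)] $\|f\|\leq B\|u\|$.
\end{enumerate}
The initial state is admissible. Call a step \emph{long} if it selects block~1 and
\emph{short} if it selects block~3. The symbol $\Delta$ denotes the increment over one step.

\begin{lemma}[One step]\label{lem:onestep}
At an admissible state with $\sigma=1$, the following statements hold.
\begin{enumerate}
\item[(i)] $\|\Phi_2\|\geq5\delta/\mu$, and the step is long or short.
\item[(ii)] $\lambda=O(\mu/\kappa)$, $\Delta\sigma=O(\mu\lambda)$, $\Delta u=O(\mu\lambda)$ and
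$\Delta f=\lambda(u/\mu-d_1+O(1))$.
\item[(iii)] A short step has $\lambda=O(\mu^2)$ and $\Delta f=O(\mu)$. A long step on
component $j$ has $\lambda=O(\ell)$, $|f_j|\geq\|u\|_\infty/2$, and
\[
  f^+=f-(1-\rho)f_je_j+O(1/\kappa),\qquad \|f^+\|\leq\|f\|-(1-\rho)\delta/2 .
\]
\item[(iv)] In the large model, $\Delta w=O(\mu\lambda/\kappa)$ and
$\Delta u=2\mu\lambda\bigl(w-\hat f+O(1/\kappa)\bigr)$, where each $\hat f_j$ lies between
$(1-\rho)f_j$ and $f_j$.
\item[(v)] The next state has $\sigma>0$ and satisfies (A2) and (A3).
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Selection.} The vectors $f$, $u$, $h$, $\beta$ are $O(1)$, and $\ell'a=O(1/\kappa)$.
By \eqref{eq:inverse}, $\xi_2$ and $\xi_3$ are $O(1)$. Hence
\[
  \Phi_2=-u/\mu+O(1),\qquad \Phi_3=h+O(\mu),\qquad \Phi_4=2\beta-f=O(1).
\]
Let $H=\|\Phi_3\|_\infty$. Since $\|u\|_\infty>7\delta$, condition (A2) gives
\begin{equation}\label{eq:H}
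  3\delta\leq\|u\|_\infty/2\leq H\leq B\|u\|/2 .
\end{equation}
The entries of $R$ are $O(\ell/\mu)=O(1/\kappa)$ in block~2, $O(q^{-1/2})$ in the copies of
block~4, and zero in the padding. All of these are smaller than $H$, which proves (i).

\emph{Step length.} A long step has $d_1=\rho f_je_j/\ell$ and $d_3=0$, where
$|f_j|=\|f\|_\infty\geq H$. A short step has $d_1=0$ and $\|d_3\|=\rho H$. In either case,
using $\pi=f-\beta$,
\begin{align*}
  v_1&=(\beta-Nd_1)+(f-\beta-\ell'd_1+\mu d_3), & v_2&=\Phi_2+d_1,\\
  v_4&=(\beta-Nd_1)-(f-\beta-\ell'd_1+\mu d_3), & v_3&=\Phi_3-\mu d_1-d_3 .
\end{align*}
Thus $v_1,v_4=O(1)$ and $v_3=O(\kappa)=O(1/\mu)$. For a long step,
$\|v\|=\|d_1\|+O(1/\mu)=\|d_1\|(1+O(1/\kappa))$. Since $\gamma_iM_{ii}=\rho$,
\eqref{eq:align} gives
\begin{equation}\label{eq:long}
  \lambda=\frac{(1-\rho)\ell}{\rho}\bigl(1+O(1/\kappa)\bigr).
\end{equation}
For a short step, $\langle v,d\rangle=O(1)$ and $\|v\|\geq5\delta/\mu$, so $\lambda=O(\mu^2)$.
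In both cases $\lambda=O(\mu/\kappa)$.

\emph{Increments.} From $\Delta\xi=-\lambda v$ we get $\Delta a=O(\lambda)$,
$\Delta\beta=O(\ell\lambda)$, and
\begin{align*}
  &\Delta\Phi_1=-\lambda v_2+O(\lambda)=\lambda\bigl(u/\mu-d_1+O(1)\bigr),\\
  &\Delta(\Phi_3+\mu\xi_2)=-\lambda(v_3+\mu v_2)+\mu\Delta a=\lambda\bigl(u+d_3-h+O(\mu)\bigr).
\end{align*}
Hence $\Delta\sigma=O(\mu\lambda)$, and in the large model
$\Delta\sigma=O(\ell\lambda)=O(\mu\lambda/\kappa)$. The updated numerators of $f,u,h,w$ are
$O(1)$, so dividing by $\sigma^+$ changes them by $O(|\Delta\sigma|)$. This proves (ii). In the
large model $\Delta a=2\lambda(\beta-f+\ell'd_1-\mu d_3)$, which proves (iv) with
$\hat f=f-\ell'd_1$. Statement (iii) follows from (ii), \eqref{eq:H} and \eqref{eq:long}. For
its last inequality, note that $f_j^2\geq\|f\|^2/2$ and $\|f\|\geq3\delta$ imply
\[
  \|f-(1-\rho)f_je_j\|\leq\bigl(1-\tfrac{1-\rho}4\bigr)\|f\|\leq\|f\|-\tfrac34(1-\rho)\delta .
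\]

\emph{Conditions (A2) and (A3).} The $j$th component of $d_3$ equals $\chi h_j+O(\mu)$ with
$\chi\in\{0,\rho\}$. Therefore
\[
  h_j^+=\bigl(1-\lambda(1-\chi)\bigr)h_j+\lambda(1-\chi)\frac{u_j}{1-\chi}+O(\mu\lambda).
\]
The endpoints of the segment in (A2) move by $O(\mu\lambda)$. By convexity, the new distance
is at most $(1-\lambda(1-\rho))\delta+O(\mu\lambda)\leq\delta$. A long step preserves (A3) by
(ii) and (iii). Before a short step, $\|f\|\leq\sqrt2H\leq B\|u\|/\sqrt2$, and the increments
of $f$ and $u$ are $O(\mu)$. So (A3) is preserved in this case too.
\end{proof}

\begin{lemma}[Persistence]\label{lem:persist}
In both models, every iterate is admissible.
\end{lemma}

\begin{proof}
Suppose that the states $0,\ldots,k$ are admissible. By Lemma~\ref{lem:onestep}(v), only (A1)
has to be checked at $k+1$. In the small model $|u|=1$, so consider the large model. Roman
numerals refer to Lemma~\ref{lem:onestep}. One step changes $u$ and $w$ by less than
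$\delta/2$. We first prove two sign properties for all times $i\leq k$ and both components $j$:
\begin{align}
  \pm u_j^i\geq2\delta\ &\Longrightarrow\ \pm f_j^i\geq\rho|u_j^i|/4,\label{eq:sign1}\\
  \pm w_j^i\geq1/2\ &\Longrightarrow\ \pm u_j^i\geq-3\delta.\label{eq:sign2}
\end{align}
We treat the upper signs; the lower signs are handled identically.

\emph{Proof of \eqref{eq:sign1}.} Let $[i_0,i]$ be the longest time interval ending at $i$ on
which $u_j\geq\delta$, and put $G=f_j-\rho u_j/4$. Consider a step within this interval. If it
is a long step on $j$ with $f_j>0$, then (iii) gives $G^+\geq\rho u_j/4-O(1/\kappa)>0$.
Otherwise the $j$th component of $d_1$ is nonpositive, and (ii) gives
$\Delta G\geq\lambda\delta/(2\mu)$. Suppose that $G^i<0$. Then all steps in the interval are of
the second kind, and $G^{i_0}<0$. Since $f^0=u^0$, this forces $i_0>0$, and so
$u_j^{i_0}\leq3\delta/2$. As $u_j$ rises to $2\delta$, (ii) shows that
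$\sum\lambda\geq c/\mu$ over the interval, with $c$ independent of $\kappa$. Then $G$ rises by
at least $c\delta/(2\mu^2)$, contradicting $G=O(1)$.

\emph{Proof of \eqref{eq:sign2}.} Let $[i_0,i]$ be the longest time interval ending at $i$ on
which $w_j\geq1/4$. Whenever $u_j\leq-2\delta$ in this interval, \eqref{eq:sign1} and (iv) give
$\Delta u_j\geq\mu\lambda/4$. Suppose that $u_j^i<-3\delta$. Backward induction shows that
$u_j<-3\delta$ on the whole interval. Since $u^0=w^0$, we have $i_0>0$, and so
$w_j^{i_0}\leq1/3$. As $w_j$ rises to $1/2$, (iv) shows that $\sum\mu\lambda\geq c\kappa$, with
$c$ independent of $\kappa$. Then $u_j$ rises by at least $c\kappa/4$, contradicting
$|u_j|\leq U$.

\emph{Upper bound in (A1).} If $|u_j^k|\geq U/2$, then by \eqref{eq:sign1} the number
$\hat f_j^k$ has the sign of $u_j^k$ and modulus at least $2$. By (iv), $|u_j|$ decreases.
Otherwise $|u_j^{k+1}|\leq U/2+\delta\leq U$.

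\emph{Lower bound in (A1).} We may assume that $\|u^{k+1}\|<100\delta$. Let $[i_0,k+1]$ be the
longest time interval ending at $k+1$ on which $\|u\|<100\delta$. Then $i_0>0$ and
$\|u^{i_0}\|\geq90\delta$, so we may assume that $i_0\leq k$. Since $\|w\|=1$, some component
satisfies $|w_j^{i_0}|\geq0.7$; by symmetry take it positive. Put
$T_i=2\mu\sum_{i_0\leq i'<i}\lambda_{i'}$. We claim that
\begin{equation}\label{eq:excursion}
  u_j^i\geq T_i/3-3\delta,\qquad \|u^i\|\geq90\delta-4T_i/3\qquad(i_0\leq i\leq k+1).
\end{equation}
At $i_0$ this follows from \eqref{eq:sign2}. If it holds at some $i\leq k$, then
$T_i\leq309\delta<1$, so $w_j^i\geq0.7-O(1/\kappa)$ by (iv). Also
$\|\hat f^i\|\leq100B\delta=1/4$ by (A3). Hence (iv) gives $\Delta u_j\geq\Delta T/3$ and
$\|\Delta u\|\leq4\Delta T/3$, which proves \eqref{eq:excursion} at $i+1$. Adding four times the
first inequality to the second yields $5\|u^{k+1}\|\geq78\delta$, so $\|u^{k+1}\|\geq10\delta$.
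\end{proof}

\subsection{Matching lower bounds}

\begin{theorem}[Slow instances]\label{thm:lower}
For every $\rho\in(0,1)$ there are $n_0$ and $\bar\ell,c,C>0$, depending only on $\rho$, with
the following property. Let $0<m,\epsilon\leq\bar\ell$. In each case below there are an AVE
satisfying \eqref{eq:class} with $L=2$ and a point $x^0\neq x^*$ such that the stated bounds
hold for all $k\geq0$ and every tie-breaking in CPPC. Here $D=\|x^0-x^*\|$.
\begin{enumerate}
\item[(i)] For $n\geq3$:\quad
$\min\{\|x^k-x^*\|,\|\Phi(x^k)\|\}\geq c\,e^{-C\ell^3k}D$.
\item[(ii)] For $n\geq n_0$:\quad
$\|x^k-x^*\|\geq c\,e^{-Cm\ell^2k}D$ \ and \
$\|\Phi(x^k)\|\geq c\sqrt{m/\ell}\;e^{-Cm\ell^2k}D$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:persist}, Lemma~\ref{lem:onestep} applies at every iteration. A long step
lowers $\|f\|$ by at least $(1-\rho)\delta/2$, and a short step raises it by $O(\mu)$. Hence
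only $O(1+\mu k)$ of the first $k$ steps are long, and
\begin{equation}\label{eq:time}
  \sum_{i<k}\lambda_i=O\bigl(\ell(1+\mu k)+\mu^2k\bigr)=O(\ell+\mu^2k).
\end{equation}

In the small model, $|a^+|\geq(1-O(\mu\lambda))|a|$, so
$|a^k|\geq e^{-O(1+\mu^3k)}|a^0|$. Moreover, $\|\xi^k\|\geq|a^k|$,
$\|\Phi(x^k)\|\geq5\delta|a^k|$ and $D=O(|a^0|)$. Since $\mu=\kappa\ell$ and $\kappa$ depends
only on $\rho$, this proves (i).

In the large model, $z^+=z-\lambda(v_1+v_4)=(I-2\lambda N)z+2\lambda Nd_1$. We have
$\|(I-2\lambda N)z\|\geq(1-m\lambda)\|z\|$. Since $\|d_1\|=O(\sigma/\ell)$ and
$\sigma=\|N\|\|z\|$, we also have $\|Nd_1\|=O(\|N\|^2\|z\|/\ell)=O(m\|z\|)$. Thus
$\|z^+\|\geq(1-O(m\lambda))\|z\|$, and \eqref{eq:time} gives
\[
  \|z^k\|\geq e^{-O(1+m\mu^2k)}\|z^0\| .
\]
Furthermore, $\|\xi^k\|\geq\|z^k\|/\sqrt2$ and
\[
  \|\Phi(x^k)\|\geq5\delta\|N\|\|z^k\|/\mu\geq(5\delta/\kappa)\sqrt{m/\ell}\,\|z^k\| .
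\]
Initially $\|a^0\|=1/\mu\leq1/\|N\|=\|z^0\|$ and $\xi_2^0,\xi_3^0=O(1)$, so $D=O(\|z^0\|)$.
This proves (ii).
\end{proof}

Part (ii) shows that the order $m\ell^2$ in Theorem~\ref{thm:linear} cannot be improved. For
$\epsilon\leq m$, part (i) shows this with the $3\times3$ matrix \eqref{eq:small}. The slowdown
there is caused by the long steps. Indeed, $M+2P$ is within $O(\mu)$ of a fixed nonsingular
matrix, so $\phi\geq c\|\xi\|$. If the same instance is run with $\epsilon=1$, then
Lemma~\ref{lem:greedy} gives $s\geq c\phi$, and \eqref{eq:fejer} gives a contraction factor
independent of $m$.

The residual bounds combine into one formula. Let $\mathcal E_K$ be the supremum of
\[
  \min_{0\leq k\leq K}\|\Phi(x^k)\|\big/\dist(x^0,S)
\]
over all AVEs of order $n$ satisfying \eqref{eq:class}, all $x^0\notin S$ and all CPPC runs.

\begin{theorem}[Exact best-iterate rate]\label{thm:exact}
Let $n\geq n_0(\rho)$ and $L\geq2$. There are $c,C>0$, depending only on $n$, $L$ and $\rho$,
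such that for all $0\leq m\leq\bar\ell$, $0<\epsilon\leq\bar\ell$ and $K\geq0$,
\[
  \frac{c\,e^{-Cm\ell^2K}}{\sqrt{1+\ell^3K}}\leq\mathcal E_K\leq
  \frac{C\,e^{-cm\ell^2K}}{\sqrt{1+\ell^3K}} .
\]
\end{theorem}

\begin{proof}
Let $x^*$ be a solution nearest to $x^0$, and let $k_0=\lfloor K/2\rfloor$. By
Theorem~\ref{thm:linear}, $\|x^{k_0}-x^*\|\leq Ce^{-cm\ell^2K}\|x^0-x^*\|$. Lipschitz continuity
and Theorem~\ref{thm:sum}, applied from $x^{k_0}$, give
\[
  \min_{k_0\leq k\leq K}\|\Phi(x^k)\|\leq
  \min\bigl\{\Lambda,\;C(\ell^3(K+1))^{-1/2}\bigr\}\|x^{k_0}-x^*\| .
\]
This proves the upper bound. For the lower bound, apply Theorem~\ref{thm:lower}(ii) with the
margin $m'=\max\{m,\ell/(1+\ell^3K)\}$. The instance satisfies \eqref{eq:class} because
$m'\geq m$. Moreover, $\max\{m',\epsilon\}=\ell$, $m'/\ell\geq(1+\ell^3K)^{-1}$ and
$m'\ell^2K\leq m\ell^2K+1$.
\end{proof}

\section{Weighted coordinate selection}\label{sec:rules}

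By \eqref{eq:align}, coordinate $i$ produces an alignment comparable to $\gamma_iR_i(x)^2$.
This suggests replacing \eqref{eq:greedy} by
\begin{equation}\label{eq:weighted}
  i\in\argmax_j\gamma_jR_j(x)^2,
\end{equation}
which still needs only one scan of the coordinates. More generally, call a rule
\emph{weighted greedy} if at iteration $k$ it maximizes $\theta_k(\gamma_j,|R_j(x^k)|)$ for
some function $\theta_k$ that is strictly increasing in its second argument.

\begin{theorem}[Optimal weighting]\label{thm:rules}
\leavevmode
\begin{enumerate}
\item[(i)] Under \eqref{eq:class} and the rule \eqref{eq:weighted}, for every $x^*\in S$,
\[
  \|x^{k+1}-x^*\|^2\leq(1-cm\ell)\|x^k-x^*\|^2,\qquad
  \sum_{k=0}^\infty\|\Phi(x^k)\|^2\leq C\ell^{-2}\|x^0-x^*\|^2,
\]
where $c$ and $C$ depend only on $n$, $L$ and $\rho$.
\item[(ii)] Let $n\geq3$ and $m>0$, and let $\ell$ be sufficiently small in terms of $\rho$.
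There are an AVE satisfying \eqref{eq:class} with $L=2$ and a point $x^0\neq x^*$ such that
every weighted greedy rule gives
$\|x^k-x^*\|\geq(1-Cm\ell)^k\|x^0-x^*\|$ for all $k$, where $C$ depends only on $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $Q=rt=\max_j\gamma_jR_j(x)^2$. By \eqref{eq:PhiR},
$|\Phi_j(x)|\leq(\gamma_j^{-1/2}+2\gamma_j^{1/2})\sqrt Q$. Also $t^2\leq Q/\ell$. Hence
$\phi^2$ and $\|v\|^2$ are at most $CQ/\ell$. By \eqref{eq:align}, $\lambda\geq c\ell$ and
$s^2=\lambda\langle v,d\rangle\geq c\ell^2\phi^2$. Apply \eqref{eq:strong} and \eqref{eq:fejer}.

(ii) Let $\nu=(1,1,1)^\top/\sqrt3$ and $M\xi=m\xi+\nu\times\xi$. For $n>3$, append the block
$mI$ with zero initial error. Use Lemma~\ref{lem:affine} with $\mathcal N=\varnothing$ and
$\xi^0=\nu$. All steps equal $\rho/\ell$, so every weighted greedy rule has
$r=\|\Phi(x)\|_\infty$. Write $\xi=\zeta\nu+\omega$ with $\omega\perp\nu$. Then
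\[
  r^2\leq\phi^2=m^2\zeta^2+(1+m^2)\|\omega\|^2\leq3r^2 .
\]
Since $\|Me_i\|^2=m^2+2/3$ for $i\leq3$ and $\phi=O(\ell t)$, we have $t/2\leq\|v\|\leq2t$ for
small $\ell$. By \eqref{eq:align}, $(1-\rho)r/4\leq\lambda t\leq4r$, and in particular
$\lambda=O(\ell)$.

Write $v=m(\zeta-\langle\nu,d\rangle)\nu+v_\perp$ with $v_\perp\perp\nu$. Then
$\langle v_\perp,\omega\rangle\geq\langle v_\perp,d\rangle\geq\langle v,d\rangle-m|\zeta|t$.
Consequently,
\begin{align*}
  \|\omega^+\|^2&\leq\|\omega\|^2-\lambda\langle v,d\rangle+2\lambda tm|\zeta|\\
  &\leq\|\omega\|^2-\tfrac14(1-\rho)^2r^2+8rm|\zeta|
  \leq(1-c_2)\|\omega\|^2+C_2m^2\zeta^2,
\end{align*}
where $c_2=(1-\rho)^2/24$ and $C_2=128/(1-\rho)^2$. Suppose that
$\|\omega\|^2\leq(2C_2/c_2)m^2\zeta^2$, as is true initially. Then $r=O(m|\zeta|)$, so
\[
  |\zeta^+-\zeta|\leq m\lambda(|\zeta|+t)=O(m\ell|\zeta|),\qquad
  \|\omega^+\|^2\leq(1-c_2/2)(2C_2/c_2)m^2\zeta^2 .
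\]
For small $\ell$ the supposition therefore holds at the next iterate. By induction,
$\|\xi^k\|\geq|\zeta^k|\geq(1-Cm\ell)^k$.
\end{proof}

\section{Conclusion}

For a fixed norm bound, a fixed dimension $n\geq n_0(\rho)$ and small $m$ and $\epsilon$, we
determined how both convergence rates of CPPC depend on the margin and the safeguard. With the
safeguard inactive and $n\geq3$, the worst-case cost per digit is $\Theta(m^{-3})$ for the
original rule and $\Theta(m^{-2})$ for the best weighted greedy rule. The choice $\epsilon=1$
guarantees $O(m^{-1})$. We have not optimized $n_0$ or $\bar\ell$, and we do not claim that the
dependence on $n$, or the residual bound in Theorem~\ref{thm:rules}(i), is sharp. It remains
open whether a selection rule outside the weighted greedy class can reach $O(m^{-1})$ while
keeping the long predictor steps.

\begin{thebibliography}{9}

\bibitem{CX}
C. Chen, Y. Xia, Linear flip complexity of the Gauss--Southwell rule for absolute value
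equations, arXiv:2609.12763 (2026).

\bibitem{JE}
P.R. Johnstone, J. Eckstein, Projective splitting with forward steps: asynchronous and
block-iterative operator splitting, arXiv:1803.07043 (2018).

\bibitem{LX}
X. Liu, Y. Xia, Mini-extragradient methods, arXiv:2511.15254 (2025).

\bibitem{MM}
O.L. Mangasarian, R.R. Meyer, Absolute value equations, Linear Algebra Appl. 419 (2006)
359--367.

\bibitem{Nutini}
J. Nutini, M. Schmidt, I.H. Laradji, M. Friedlander, H. Koepke, Coordinate descent converges
faster with the Gauss--Southwell rule than random selection, Proc. ICML (2015);
arXiv:1506.00552.

\bibitem{SS}
M.V. Solodov, B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone
equations, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods,
Kluwer, 1999, pp. 355--369.

\bibitem{Tseng}
P. Tseng, On linear convergence of iterative methods for the variational inequality problem,
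J. Comput. Appl. Math. 60 (1995) 237--252.

\bibitem{WX}
H. Wang, Y. Xia, A line-search-free coordinate proximal predictor--corrector method for monotone
absolute value equations, arXiv:2608.24346 (2026).

\bibitem{YCGL}
T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, Polyak-type extragradient methods for monotone
root-finding problems, arXiv:2609.26581 (2026).

\end{thebibliography}

\end{document}
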